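# A Short Proof of the Optimality Conditions for Distributed Control of the 2D Cahn–Hilliard–Oberbeck–Boussinesq System

Claude

*Autonomous unpublished manuscript*

**Abstract.**
We revisit Peralta's tracking problem with box constraints for the Cahn–Hilliard–Oberbeck–Boussinesq system. The coefficients are constant, the potential is quartic, the control costs are positive, and the planar domain is bounded and either of class $C^2$ or a convex polygon. We give a short proof of well-posedness, smoothness of the control-to-state map, existence of optimal controls, and the first and second order optimality conditions. The analysis rests on the energy identity and one estimate for the nonlinear terms. All results hold for data of finite energy. In particular, the second order sufficient condition needs neither smoother initial data nor the vanishing of any tracking weight.

**2010 Mathematics Subject Classification.** 35Q35, 35Q93, 49K20, 76D55.

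**Keywords.** Cahn–Hilliard equation, Oberbeck–Boussinesq system, method of continuity, adjoint system, Legendre form, second order conditions.

**Table of Contents**

1. Introduction
2. Preliminaries
3. Analysis of the State Equation
4. Linearized System and the Solution Operator
5. The Adjoint System
6. Analysis of the Optimal Control Problem

## 1. Introduction

In a diffuse interface model, two fluids are distinguished by an order parameter that varies continuously across a thin layer. Coupling the Cahn–Hilliard equation [4] for this parameter with the Navier–Stokes equations gives a standard description of isothermal two-phase flow [3, 13]. Peralta [16] studied the optimal control of an extension that includes buoyancy and latent heat. The purpose of this paper is to prove his main result by a shorter argument.

Let $I=(0,T)$, and let $\Omega\subset\mathbb R^2$ be a bounded connected open set that is of class $C^2$ or is a convex polygon. The order parameter $\phi$, chemical potential $\mu$, velocity $\boldsymbol u$, pressure $\pi$ and temperature $\theta$ satisfy

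$$
\begin{cases}
\partial_t\phi+\boldsymbol u\cdot\nabla\phi-m\Delta\mu=0,\\
\mu=-\alpha\Delta\phi+f(\phi)+l_{\rm c}\theta,\\
\partial_t\boldsymbol u+(\boldsymbol u\cdot\nabla)\boldsymbol u-\nu\Delta\boldsymbol u+\nabla\pi=\mathcal K(\mu-l_{\rm c}\theta)\nabla\phi+\ell(\phi,\theta)\boldsymbol g+\chi_{\omega_{\rm f}}\boldsymbol y,\\
\operatorname{div}\boldsymbol u=0,\\
\partial_t(\theta-l_{\rm h}\phi)+\boldsymbol u\cdot\nabla(\theta-l_{\rm h}\phi)-\kappa\Delta\theta=\boldsymbol g\cdot\boldsymbol u+\chi_{\omega_{\rm h}}z
\end{cases}\tag{1.1}
$$

in $I\times\Omega$. The boundary conditions are $\partial_{\boldsymbol n}\phi=\partial_{\boldsymbol n}\mu=\partial_{\boldsymbol n}\theta=0$ and $\boldsymbol u=0$, and the initial condition is $(\phi,\boldsymbol u,\theta)(0)=(\phi_0,\boldsymbol u_0,\theta_0)$. The constants $m,\alpha,\nu,\kappa,\mathcal K,l_{\rm c},l_{\rm h}$ are positive, $\boldsymbol g\in\mathbb R^2$, and

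$$
F(\phi)=\tfrac14(1-\phi^2)^2,\qquad f(\phi)=F'(\phi)=\phi^3-\phi,\qquad \ell(\phi,\theta)=\alpha_1+\alpha_2\phi+\alpha_3\theta
$$

with real $\alpha_i$. The control $q=(\boldsymbol y,z)$ acts on nonempty open sets $\omega_{\rm f},\omega_{\rm h}\subset\Omega$. It belongs to $Q:=L^2(I\times\omega_{\rm f})^2\times L^2(I\times\omega_{\rm h})$ and is restricted to

$$
Q_{\rm ad}:=\{(\boldsymbol y,z)\in Q:\ \boldsymbol a_{\rm f}\le\boldsymbol y\le\boldsymbol b_{\rm f},\ \ a_{\rm h}\le z\le b_{\rm h}\ \text{ a.e.}\}.
$$

The bounds are constants, possibly infinite, and each lower bound is less than the corresponding upper bound. The problem is

$$
\min_{(\boldsymbol y,z)\in Q_{\rm ad}}\ G(\phi,\mu,\boldsymbol u,\theta)+\frac{\gamma_{\rm f}}2\|\boldsymbol y\|^2_{L^2(I\times\omega_{\rm f})^2}+\frac{\gamma_{\rm h}}2\|z\|^2_{L^2(I\times\omega_{\rm h})}\quad\text{subject to (1.1)},\tag{1.2}
$$

where $\gamma_{\rm f},\gamma_{\rm h}>0$. With nonnegative weights and given targets, the tracking functional $G$ is defined by

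$$
\begin{aligned}
2G={}&\int_I\alpha_{\rm o}\|\phi-\phi_d\|_{L^2}^2+\delta_{\rm o}\|\nabla\phi-\boldsymbol\psi_d\|_{L^2}^2+\alpha_{\rm c}\|\mu-\mu_d\|_{L^2}^2+\delta_{\rm c}\|\nabla\mu-\boldsymbol\xi_d\|_{L^2}^2\,\mathrm dt\\
&+\int_I\alpha_{\rm f}\|\boldsymbol u-\boldsymbol u_d\|_{L^2}^2+\delta_{\rm f}\|\nabla\times\boldsymbol u\|_{L^2}^2+\alpha_{\rm h}\|\theta-\theta_d\|_{L^2}^2+\delta_{\rm h}\|\nabla\theta-\boldsymbol\zeta_d\|_{L^2}^2\,\mathrm dt\\
&+\beta_{\rm o}\|\phi(T)-\phi_T\|_{L^2}^2+\omega_{\rm o}\|\nabla\phi(T)-\boldsymbol\psi_T\|_{L^2}^2\\
&+\beta_{\rm f}\|\boldsymbol u(T)-\boldsymbol u_T\|_{L^2}^2+\beta_{\rm h}\|\theta(T)-\theta_T\|_{L^2}^2.
\end{aligned}
$$

Our only assumption on the data is the basic one of [16].

**(A)** *All targets are square-integrable, $\phi_0\in H^1(\Omega)$, $\theta_0\in L^2(\Omega)$, and $\boldsymbol u_0,\boldsymbol u_T\in L^2(\Omega)^2$ are divergence-free with zero normal trace.*

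The main result of [16] is the optimality theory for (1.2), stated there as Theorems 6.1, 6.3, 6.5 and 6.6. It says that an optimal control exists, that local solutions satisfy first and second order necessary conditions, and that a stationary control whose Hessian is coercive on the critical cone is a strict local solution with quadratic growth. For the last assertion, [16] assumes in addition either that the initial data have one more derivative or that $\omega_{\rm o}=\delta_{\rm c}=\delta_{\rm f}=\delta_{\rm h}=\beta_{\rm f}=\beta_{\rm h}=0$.

We prove all four assertions under (A) alone, in Theorems 6.1, 6.3, 6.4 and 6.5. We also prove the results on the state and adjoint systems on which they depend, and we use no result of [16]. The supplementary regularity theorems of that paper for smoother data are neither needed nor reproved.

The proof in [16] uses Galerkin approximations and componentwise estimates for the state system and for its linearization, and repeats both at the level of strong solutions. Three observations shorten it.

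1. In the unknowns $(\phi,\boldsymbol u,\theta-l_{\rm h}\phi)$, the system is one semilinear equation with a coercive principal part. A single bound for the remainder, (3.4), gives uniqueness, Lipschitz dependence, solvability of the linearized equation, weak continuity and the time regularity of the adjoint state.
2. The state operator has open range by the inverse function theorem and closed range by the energy bound. Existence and smooth dependence therefore follow together, with no approximation scheme.
3. The sufficient condition needs only weak lower semicontinuity of the tracking part of the Hessian, and this holds by convexity. The remaining terms are weakly continuous because the Hessian of a cubic map is a finite difference of the map. Strong solutions are thus unnecessary.

The general methods are known. The intermediate norm in Section 2 follows Chueshov and Millet [7]; see Agresti and Veraar [1] for a framework that also covers the Cahn–Hilliard equation. Proving surjectivity from openness and closedness of the range is classical, and is discussed for the Navier–Stokes operator by Shlapunov and Tarkhanov [20]. The construction of the adjoint state by transposition, with time derivative in $L^{4/3}$, follows Hinze and Kunisch [14] and [16]. The combination $\theta-l_{\rm h}\phi$ and the test functions for the energy identity are also taken from [16]. The second order arguments are those for Legendre forms, as in Bonnans and Shapiro [2] and Casas and Tröltzsch [6]; see also [5]. Our contribution is the reduction of (1.2) to these methods at finite energy.

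Related control problems have been studied for Cahn–Hilliard systems [8] and Cahn–Hilliard–Navier–Stokes systems [9, 10]. The closest later works are [17], which treats a viscous variant of (1.1) by maximal regularity and a Galerkin method, and [18], which considers measure-valued controls for that variant.

Section 2 fixes the spaces and lists the textbook results that we use. Section 3 contains the two basic estimates. The solution operator is constructed in Section 4 and the adjoint state in Section 5. Section 6 treats the control problem.

## 2. Preliminaries

Let $X=L^2(\Omega)$ and $Y=H^1(\Omega)$, with their usual inner products. Let $\boldsymbol H$ be the space of divergence-free fields in $X^2$ with zero normal trace, and let $\boldsymbol V=\boldsymbol H\cap H_0^1(\Omega)^2$ with norm $\|\nabla\cdot\|_{L^2}$. We write $(\cdot,\cdot)$ for the integral of a product over $\Omega$ and $\langle\cdot,\cdot\rangle$ for duality pairings. Functions act as functionals by integration. The letter $c$ denotes positive constants that depend only on $\Omega$, $T$ and the coefficients.

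Define $A:Y\to Y^*$ and $\boldsymbol A_S:\boldsymbol V\to\boldsymbol V^*$ by $\langle A\phi,\psi\rangle=(\nabla\phi,\nabla\psi)$ and $\langle\boldsymbol A_S\boldsymbol u,\boldsymbol w\rangle=(\nabla\boldsymbol u,\nabla\boldsymbol w)$. Then $C:=\mathrm{Id}+A$ is the Riesz isomorphism of $Y$. Set

$$
Y^2=C^{-1}X,\quad\|\phi\|_{Y^2}=\|C\phi\|_X,\qquad Y^3=C^{-1}Y,\quad\|\phi\|_{Y^3}=\|C\phi\|_Y.
$$

For our domains, $Y^2=\{\phi\in H^2(\Omega):\partial_{\boldsymbol n}\phi=0\}$, with norm equivalent to that of $H^2(\Omega)$ [12, Chapters 2 and 3]. In particular $Y^2\subset W^{1,4}(\Omega)$. Moreover,

$$
\|\phi\|_{Y^2}^2=(\phi,C\phi)_Y\le\|\phi\|_Y\|\phi\|_{Y^3}\qquad(\phi\in Y^3).\tag{2.1}
$$

We work with triples $x=(\phi,\boldsymbol u,h)$ and $w=(\psi,\boldsymbol w,k)$ in the spaces

$$
\mathbb V=Y^3\times\boldsymbol V\times Y,\qquad\mathbb H=Y\times\boldsymbol H\times X,\qquad\mathbb U=Y\times\boldsymbol V\times Y.
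$$

With $\lambda:=ml_{\rm c}^2/(\alpha\kappa)$, we give $\mathbb H$ the inner product

$$
(x,w)_{\mathbb H}=(\phi,\psi)_Y+(\boldsymbol u,\boldsymbol w)+\lambda(h,k).
$$

The norms of $\mathbb V$, $\mathbb H$ and $\mathbb U^*$ are denoted by $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_*$. We also use the intermediate norm

$$
[x]:=\|\phi\|_{Y^2}+\|\boldsymbol u\|_{L^4}+\|h\|_{L^4}.
$$

By (2.1) and Ladyzhenskaya's inequality $\|h\|_{L^4}^2\le c\|h\|_X\|h\|_Y$,

$$
|x|\le c[x],\qquad[x]^2\le c\,|x|\,\|x\|\qquad(x\in\mathbb V).\tag{2.2}
$$

The embedding $\mathbb V\subset\mathbb H$ is dense and compact. The map $\Lambda w:=(C\psi,\boldsymbol w,\lambda k)$ is an isomorphism of $\mathbb V$ onto $\mathbb U$, and $\langle x,\Lambda w\rangle=(x,w)_{\mathbb H}$ for $x\in\mathbb H$. Hence $\mathbb V\subset\mathbb H\subset\mathbb U^*$ is a Gelfand triple for the pairing $\langle\cdot,\Lambda\,\cdot\rangle$.

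For Hilbert spaces $Z_1\subset Z_2$, let $W^r(I;Z_1,Z_2)=\{v\in L^2(I;Z_1):\partial_tv\in L^r(I;Z_2)\}$, and abbreviate $W^r(I;Z)=W^r(I;Z,Z^*)$. Our spaces of solutions and data are

$$
\mathbb W=W^2(I;\mathbb V,\mathbb U^*),\qquad\mathbb W_0=\{w\in\mathbb W:w(0)=0\},\qquad\mathbb D=L^2(I;\mathbb U^*)\times\mathbb H.
$$

We use the following standard facts. See [15, 19] for the first three and [11, Theorem 5.2] for the last.

- **(F1)** The embedding $\mathbb W\subset C(\bar I;\mathbb H)$ is continuous, $C^1(\bar I;\mathbb V)$ is dense in $\mathbb W$, and $\frac{d}{dt}|w|^2=2\langle\partial_tw,\Lambda w\rangle$ for $w\in\mathbb W$.
- **(F2)** (Aubin–Lions) The embedding $\mathbb W\subset L^2(I;\mathbb H)$ is compact.
- **(F3)** (Lions) If $L\in\mathcal L(\mathbb V,\mathbb U^*)$ satisfies $\langle Lw,\Lambda w\rangle\ge c_0\|w\|^2$ with $c_0>0$, then $w\mapsto(\partial_tw+Lw,w(0))$ is an isomorphism of $\mathbb W$ onto $\mathbb D$.
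- **(F4)** (Method of continuity) Let $T_\tau=(1-\tau)T_0+\tau T_1$ be bounded linear operators between Banach spaces, bounded below uniformly in $\tau\in[0,1]$. If $T_0$ is onto, then so is $T_1$.

By (2.2) and (F1),

$$
\int_I[x]^4\,\mathrm dt\le c\|x\|_{L^\infty(\mathbb H)}^2\|x\|_{L^2(\mathbb V)}^2\le c\|x\|_{\mathbb W}^4.\tag{2.3}
$$

We call a map between Banach spaces *cubic* if it has the form $\Phi(x)=\Phi_0+\Phi_1x+\Phi_2(x,x)+\Phi_3(x,x,x)$ with bounded multilinear $\Phi_i$. Such a map is of class $C^\infty$ and is Lipschitz on bounded sets. Its Taylor expansion terminates, so

$$
\mathrm D^2\Phi(x)w^2=\Phi(x+w)+\Phi(x-w)-2\Phi(x).\tag{2.4}
$$

Weak continuity and weak lower semicontinuity are always meant sequentially.

## 3. Analysis of the State Equation

The notion of solution is that of [16, Definition 3.1]. Let

$$
\mathcal W=W^2(I;Y^3,Y^*)\times L^2(I;Y)\times W^2(I;\boldsymbol V)\times W^2(I;Y).
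$$

**Definition 3.1.** *Let $\boldsymbol y\in L^2(I;\boldsymbol V^*)$, $z\in L^2(I;Y^*)$ and $(\phi_0,\boldsymbol u_0,\theta_0)\in Y\times\boldsymbol H\times X$. A weak solution is a quadruple $(\phi,\mu,\boldsymbol u,\theta)\in\mathcal W$ that takes these initial values and satisfies, a.e. in $I$,*

$$
\begin{cases}
\partial_t\phi+\boldsymbol u\cdot\nabla\phi+mA\mu=0&\text{in }Y^*,\\
\mu=\alpha A\phi+f(\phi)+l_{\rm c}\theta&\text{in }Y,\\
\partial_t\boldsymbol u+(\boldsymbol u\cdot\nabla)\boldsymbol u+\nu\boldsymbol A_S\boldsymbol u=\mathcal K(\mu-l_{\rm c}\theta)\nabla\phi+\ell(\phi,\theta)\boldsymbol g+\boldsymbol y&\text{in }\boldsymbol V^*,\\
\partial_t(\theta-l_{\rm h}\phi)+\boldsymbol u\cdot\nabla(\theta-l_{\rm h}\phi)+\kappa A\theta=\boldsymbol g\cdot\boldsymbol u+z&\text{in }Y^*.
\end{cases}
$$

**3.1. Reduction to one equation.** To $x=(\phi,\boldsymbol u,h)\in\mathbb V$ we associate

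$$
\theta:=h+l_{\rm h}\phi,\qquad\mu:=\alpha A\phi+f(\phi)+l_{\rm c}\theta,\qquad\Pi(x):=(\phi,\mu,\boldsymbol u,\theta).\tag{3.1}
$$

Define $\mathcal A,L:\mathbb V\to\mathbb U^*$ by

$$
\mathcal A(x)=\begin{bmatrix}\boldsymbol u\cdot\nabla\phi+mA\mu\\(\boldsymbol u\cdot\nabla)\boldsymbol u+\nu\boldsymbol A_S\boldsymbol u-\mathcal K(\mu-l_{\rm c}\theta)\nabla\phi-\ell(\phi,\theta)\boldsymbol g\\\boldsymbol u\cdot\nabla h+\kappa A\theta-\boldsymbol g\cdot\boldsymbol u\end{bmatrix},\qquad
Lx=\begin{bmatrix}m\alpha C^2\phi+ml_{\rm c}Ch\\\nu\boldsymbol A_S\boldsymbol u\\\kappa Ch\end{bmatrix}.\tag{3.2}
$$

The choice of $\lambda$ gives $ml_{\rm c}|(h,C\phi)_Y|\le\frac12m\alpha\|C\phi\|_Y^2+\frac12\lambda\kappa\|h\|_Y^2$. Therefore, for some $c_0>0$,

$$
\langle Lx,\Lambda x\rangle=m\alpha\|C\phi\|_Y^2+ml_{\rm c}(h,C\phi)_Y+\nu\|\boldsymbol u\|_{\boldsymbol V}^2+\lambda\kappa\|h\|_Y^2\ge c_0\|x\|^2.\tag{3.3}
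$$

The next lemma shows that the remainder $R:=\mathcal A-L$ is of lower order.

**Lemma 3.2.** *The map $\Phi(x):=(R(x),f(\phi))$ is cubic from $\mathbb V$ to $\mathbb U^*\times Y$, and*

$$
\|\mathrm D\Phi(x)w\|_{\mathbb U^*\times Y}\le a(x)[w],\qquad a(x):=c(1+|x|)(1+[x]).\tag{3.4}
$$

*Applied pointwise in time, $\Phi$ is a cubic and weakly continuous map from $\mathbb W$ to $L^2(I;\mathbb U^*\times Y)$. If $x$ is bounded in $L^\infty(I;\mathbb H)\cap L^2(I;\mathbb V)$, then $a(x)$ is bounded in $L^4(I)$.*

**Proof.** Step 1. *Multilinear bounds.* The field $f(\phi)\nabla\phi=\nabla F(\phi)$ annihilates $\boldsymbol V$, so $(\mu-l_{\rm c}\theta)\nabla\phi=\alpha(A\phi)\nabla\phi$ in $\boldsymbol V^*$. Hence

$$
R(x)=R_1(x)+R_2(x,x)+(mA(\phi^3),0,0),
$$

where

$$
\begin{aligned}
R_1(x)&=\big(m(l_{\rm c}l_{\rm h}-1-2\alpha)A\phi-m\alpha\phi-ml_{\rm c}h,\ \ -\ell(\phi,\theta)\boldsymbol g,\ \ \kappa l_{\rm h}A\phi-\kappa h-\boldsymbol g\cdot\boldsymbol u\big),\\
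R_2(x,w)&=\big(\boldsymbol u\cdot\nabla\psi,\ \ (\boldsymbol u\cdot\nabla)\boldsymbol w-\mathcal K\alpha(A\phi)\nabla\psi,\ \ \boldsymbol u\cdot\nabla k\big).
\end{aligned}
$$

The map $R_1$ is affine and continuous from $\mathbb H$ to $\mathbb U^*$. In the three convection terms of $R_2$, move the derivative to the test function and bound the two other factors in $L^4$. For the capillary term, use $\|(A\phi)\nabla\psi\|_{\boldsymbol V^*}\le c\|A\phi\|_X\|\nabla\psi\|_{L^4}$. This gives

$$
\|R_2(x,w)\|_*\le c[x][w].\tag{3.5}
$$

The product rule, Hölder's inequality with exponents $8,8,4$, and the embeddings $Y\subset L^8(\Omega)$ and $Y^2\subset W^{1,4}(\Omega)$ give

$$
\|\phi_1\phi_2\phi_3\|_Y\le c\sum_{\rm cyclic}\|\phi_1\|_Y\|\phi_2\|_Y\|\phi_3\|_{Y^2}.\tag{3.6}
$$

In particular $\|\phi^2\psi\|_Y\le c|x|[x][w]$, which with (3.5) proves (3.4). By (3.5), (3.6), (2.3) and (F1), the map $\Phi$ is cubic both on $\mathbb V$ and on $\mathbb W$. The assertion about $a(x)$ follows from (2.3).

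Step 2. *Weak continuity.* Let $x_n\rightharpoonup x$ in $\mathbb W$. By (2.2) and (F2),

$$
\int_I[x_n-x]^2\,\mathrm dt\le c\|x_n-x\|_{L^2(\mathbb H)}\|x_n-x\|_{L^2(\mathbb V)}\to0.
$$

Integrating (3.4) along the segment from $x$ to $x_n$ and using the Cauchy–Schwarz inequality in time, we get $\Phi(x_n)\to\Phi(x)$ in $L^1(I;\mathbb U^*\times Y)$. The sequence is bounded in $L^2(I;\mathbb U^*\times Y)$, so it converges weakly there to the same limit. □

By Lemma 3.2, the map $\Pi:\mathbb W\to\mathcal W$ and the state operator

$$
N:\mathbb W\to\mathbb D,\qquad N(x):=(\partial_tx+\mathcal A(x),\,x(0)),
$$

are cubic and weakly continuous. Since $W^2(I;Y^3,Y^*)\subset W^2(I;Y)$, the weak solutions of Definition 3.1 are exactly the quadruples $\Pi(x)$ for which $x\in\mathbb W$ and

$$
N(x)=\big((0,\boldsymbol y,z),\,x_0\big),\qquad x_0:=(\phi_0,\boldsymbol u_0,\theta_0-l_{\rm h}\phi_0).\tag{3.7}
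$$

**3.2. The energy bound.** The cancellation between convection and surface tension is needed only in the following lemma.

**Lemma 3.3.** *The preimage under $N$ of a bounded subset of $\mathbb D$ is bounded in $\mathbb W$.*

**Proof.** Step 1. *Energy identity.* Let $x\in\mathbb W$ and $b=\partial_tx+\mathcal A(x)$. With the notation (3.1), put

$$
\begin{aligned}
E&=\frac\alpha2\|\nabla\phi\|_{L^2}^2+\int_\Omega F(\phi)+\frac1{2\mathcal K}\|\boldsymbol u\|_{L^2}^2+\frac{l_{\rm c}}{2l_{\rm h}}\|\theta\|_{L^2}^2,\\
\mathcal D&=m\|\nabla\mu\|_{L^2}^2+\frac\nu{\mathcal K}\|\nabla\boldsymbol u\|_{L^2}^2+\frac{\kappa l_{\rm c}}{l_{\rm h}}\|\nabla\theta\|_{L^2}^2,\qquad e=\Big(\mu,\ \frac{\boldsymbol u}{\mathcal K},\ \frac{l_{\rm c}}{l_{\rm h}}\theta\Big).
\end{aligned}
$$

The energy $E$ is continuous on $\mathbb H$ and satisfies $|x|^2\le c(1+E)$ and $E\le c(1+|x|^4)$.

For $x\in C^1(\bar I;\mathbb V)$, direct differentiation gives $E(t)-E(0)=\int_0^t\langle\partial_tx,e\rangle$. Both sides are continuous on $\mathbb W$ by (F1) and Lemma 3.2, so this holds for all $x\in\mathbb W$.

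In $\langle\mathcal A(x),e\rangle$ we have $((\boldsymbol u\cdot\nabla)\boldsymbol u,\boldsymbol u)=0$ and, since $(\boldsymbol u\cdot\nabla\theta,\theta)=0$,

$$
(\boldsymbol u\cdot\nabla\phi,\mu)-(\boldsymbol u\cdot\nabla\phi,\mu-l_{\rm c}\theta)+\frac{l_{\rm c}}{l_{\rm h}}(\boldsymbol u\cdot\nabla(\theta-l_{\rm h}\phi),\theta)=0.
$$

Consequently

$$
\frac{dE}{dt}+\mathcal D=\langle b,e\rangle+\frac1{\mathcal K}(\ell(\phi,\theta)\boldsymbol g,\boldsymbol u)+\frac{l_{\rm c}}{l_{\rm h}}(\boldsymbol g\cdot\boldsymbol u,\theta)\le\|b\|_*\|e\|_{\mathbb U}+c(1+E).
$$

Step 2. *Bounds.* Since $\int_\Omega A\phi=0$ and $|f|\le c(1+F)$, we have $|\int_\Omega\mu|\le c(1+E)$. The Poincaré–Wirtinger inequality then gives $\|e\|_{\mathbb U}\le c(\mathcal D^{1/2}+1+E)$, whence

$$
\frac{dE}{dt}+\frac12\mathcal D\le c(1+\|b\|_*^2)(1+E).
$$

Let $(b,x(0))$ range over a bounded subset of $\mathbb D$. Gronwall's lemma bounds $x$ in $L^\infty(I;\mathbb H)$ and $e$ in $L^2(I;\mathbb U)$.

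Next, $\alpha C\phi=\mu-l_{\rm c}\theta+(1+\alpha)\phi-\phi^3$, and $\|\phi^3\|_Y\le c\|\phi\|_Y^{5/2}\|\phi\|_{Y^3}^{1/2}$ by (3.6) and (2.1). Young's inequality yields

$$
\|\phi\|_{Y^3}\le c\big(\|\mu\|_Y+\|\theta\|_Y+\|\phi\|_Y+\|\phi\|_Y^5\big).
$$

Thus $x$ is bounded in $L^2(I;\mathbb V)$. Finally, (3.4) gives $\|R(x)\|_*\le\|R(0)\|_*+a(x)[x]$, and both $a(x)$ and $[x]$ are bounded in $L^4(I)$. Hence $\partial_tx=b-Lx-R(x)$ is bounded in $L^2(I;\mathbb U^*)$. □

## 4. Linearized System and the Solution Operator

**4.1. Linearized state equation.** For $x_1,x_2\in\mathbb W$, let

$$
N[x_1,x_2]:=\int_0^1\mathrm DN(x_2+r(x_1-x_2))\,\mathrm dr\in\mathcal L(\mathbb W,\mathbb D).
$$

Then $N[x,x]=\mathrm DN(x)$ and $N[x_1,x_2](x_1-x_2)=N(x_1)-N(x_2)$. One lemma therefore covers both the linearized equation and the difference of two solutions.

**Lemma 4.1.** *The operator $N[x_1,x_2]$ is an isomorphism of $\mathbb W$ onto $\mathbb D$. Its inverse is bounded uniformly for $x_1,x_2$ in a bounded subset of $\mathbb W$.*

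**Proof.** By Lemma 3.2, $N[x_1,x_2]w=(\partial_tw+Lw+Mw,w(0))$, where

$$
\|Mw\|_*\le\bar a\,[w]\ \text{ a.e. in }I,\qquad\bar a:=\int_0^1a(x_2+r(x_1-x_2))\,\mathrm dr.
$$

The function $\bar a$ is bounded in $L^4(I)$ when $x_1,x_2$ are bounded in $\mathbb W$.

Let $\tau\in[0,1]$, $w\in\mathbb W$ and $b=\partial_tw+Lw+\tau Mw$. Testing with $\Lambda w$ and using (F1), (3.3), (2.2) and Young's inequality, we obtain

$$
\begin{aligned}
\frac12\frac d{dt}|w|^2+c_0\|w\|^2&\le c\|b\|_*\|w\|+c\,\bar a\,|w|^{1/2}\|w\|^{3/2}\\
&\le\frac{c_0}2\|w\|^2+c\|b\|_*^2+c\,\bar a^4|w|^2.
\end{aligned}
$$

Gronwall's lemma bounds $w$ in $L^\infty(I;\mathbb H)\cap L^2(I;\mathbb V)$. The equation and the first inequality of (2.3) then bound $\partial_tw$ in $L^2(I;\mathbb U^*)$. Thus $\|w\|_{\mathbb W}\le K\|(b,w(0))\|_{\mathbb D}$, where $K$ is independent of $\tau$ and depends on $x_1,x_2$ only through a bound for $\|\bar a\|_{L^4(I)}$. For $\tau=0$ the operator is onto by (F3), so it is onto for $\tau=1$ by (F4). □

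**4.2. Well-posedness and differentiability.**

**Theorem 4.2.** *The map $N:\mathbb W\to\mathbb D$ is a $C^\infty$ diffeomorphism. Its inverse is Lipschitz on bounded sets and weakly continuous.*

**Proof.** By Lemmas 3.3 and 4.1, for every $r>0$ there is $K_r$ such that

$$
\|x_1-x_2\|_{\mathbb W}\le K_r\|N(x_1)-N(x_2)\|_{\mathbb D}\quad\text{whenever }\|N(x_1)\|_{\mathbb D},\|N(x_2)\|_{\mathbb D}\le r.\tag{4.1}
$$

Thus $N$ is injective. Its range is closed, because convergence of $N(x_n)$ makes $(x_n)$ a Cauchy sequence by (4.1). Every $\mathrm DN(x)$ is an isomorphism by Lemma 4.1, so the inverse function theorem shows that the range is open and that $N^{-1}$ is of class $C^\infty$ on it. Since $\mathbb D$ is connected, $N$ is onto. The Lipschitz bound is (4.1).

If $N(x_n)\rightharpoonup N(x)$, then $(x_n)$ is bounded by Lemma 3.3. As $N$ is weakly continuous and injective, every weakly convergent subsequence has limit $x$. Hence $x_n\rightharpoonup x$. □

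Define $P\in\mathcal L(Q,L^2(I;\mathbb U^*))$ by $P(\boldsymbol y,z)=(0,\chi_{\omega_{\rm f}}\boldsymbol y,\chi_{\omega_{\rm h}}z)$.

**Corollary 4.3.** *For all data as in Definition 3.1 there is exactly one weak solution in $\mathcal W$, and it depends on the data in a Lipschitz way on bounded sets. For fixed initial data, the control-to-state map*

$$
S:Q\to\mathcal W,\qquad S(q):=\Pi\big(N^{-1}(Pq,x_0)\big),
$$

*is of class $C^\infty$ and weakly continuous.*

**Proof.** Combine (3.7) with Theorem 4.2, and recall that $\Pi$ is cubic and weakly continuous. □

## 5. The Adjoint System

Under (A), the functional $G$ is continuous, convex and quadratic on $\mathcal W$. Fix $x\in\mathbb W$ and let $(\phi,\mu,\boldsymbol u,\theta)=\Pi(x)$. Then

$$
\begin{aligned}
\mathrm DG(\Pi(x))(\psi,\xi,\boldsymbol w,\zeta)={}&\int_I\langle g_1,\psi\rangle+\langle g_2,\xi\rangle+\langle\boldsymbol g_3,\boldsymbol w\rangle+\langle g_4,\zeta\rangle\,\mathrm dt\\
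&+\langle\varphi_T,\psi(T)\rangle+(\boldsymbol v_T,\boldsymbol w(T))+(\vartheta_T,\zeta(T)).
\end{aligned}
$$

Here $g_1,g_2,g_4\in L^2(I;Y^*)$, $\boldsymbol g_3\in L^2(I;\boldsymbol V^*)$ and $(\varphi_T,\boldsymbol v_T,\vartheta_T)\in Y^*\times\boldsymbol H\times X$ are given by

$$
\begin{aligned}
\langle g_1,\psi\rangle&=\alpha_{\rm o}(\phi-\phi_d,\psi)+\delta_{\rm o}(\nabla\phi-\boldsymbol\psi_d,\nabla\psi),\\
\langle g_2,\xi\rangle&=\alpha_{\rm c}(\mu-\mu_d,\xi)+\delta_{\rm c}(\nabla\mu-\boldsymbol\xi_d,\nabla\xi),\\
\langle\boldsymbol g_3,\boldsymbol w\rangle&=\alpha_{\rm f}(\boldsymbol u-\boldsymbol u_d,\boldsymbol w)+\delta_{\rm f}(\nabla\times\boldsymbol u,\nabla\times\boldsymbol w),\\
\langle g_4,\zeta\rangle&=\alpha_{\rm h}(\theta-\theta_d,\zeta)+\delta_{\rm h}(\nabla\theta-\boldsymbol\zeta_d,\nabla\zeta),\\
\langle\varphi_T,\psi\rangle&=\beta_{\rm o}(\phi(T)-\phi_T,\psi)+\omega_{\rm o}(\nabla\phi(T)-\boldsymbol\psi_T,\nabla\psi),\\
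\boldsymbol v_T&=\beta_{\rm f}(\boldsymbol u(T)-\boldsymbol u_T),\qquad\vartheta_T=\beta_{\rm h}(\theta(T)-\theta_T).
\end{aligned}
$$

The adjoint system, as in [16, (5.6)–(5.7)], requires a.e. in $I$ that

$$
\begin{cases}
-\partial_t(\varphi-l_{\rm h}\vartheta)-\boldsymbol u\cdot\nabla(\varphi-l_{\rm h}\vartheta)-\alpha A^*\eta\\
\qquad=f'(\phi)\eta+\alpha_2\boldsymbol g\cdot\boldsymbol v-\mathcal K\boldsymbol v\cdot\nabla(\mu-l_{\rm c}\theta)+g_1&\text{in }Y^{3*},\\
\eta=-mA\varphi+\mathcal K\boldsymbol v\cdot\nabla\phi+g_2&\text{in }Y^*,\\
-\partial_t\boldsymbol v-(\boldsymbol u\cdot\nabla)\boldsymbol v+(\nabla\boldsymbol u)^\top\boldsymbol v+\nu\boldsymbol A_S\boldsymbol v\\
\qquad=\vartheta\boldsymbol g-\varphi\nabla\phi-\vartheta\nabla(\theta-l_{\rm h}\phi)+\boldsymbol g_3&\text{in }\boldsymbol V^*,\\
-\partial_t\vartheta-\boldsymbol u\cdot\nabla\vartheta+\mathcal Kl_{\rm c}\boldsymbol v\cdot\nabla\phi+\kappa A\vartheta=\alpha_3\boldsymbol g\cdot\boldsymbol v+l_{\rm c}\eta+g_4&\text{in }Y^*,
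\end{cases}\tag{5.1}
$$

together with the terminal condition

$$
(\varphi,\boldsymbol v,\vartheta)(T)=p_T:=(\varphi_T+l_{\rm h}\vartheta_T,\ \boldsymbol v_T,\ \vartheta_T).\tag{5.2}
$$

The transposed terms are defined by $\langle A^*\eta,\psi\rangle=\langle\eta,A\psi\rangle$, $\langle f'(\phi)\eta,\psi\rangle=\langle\eta,f'(\phi)\psi\rangle$ and $\langle(\nabla\boldsymbol u)^\top\boldsymbol v,\boldsymbol w\rangle=((\boldsymbol w\cdot\nabla)\boldsymbol u,\boldsymbol v)$. In this section $\mathbb U$ is embedded in $\mathbb V^*=Y^{3*}\times\boldsymbol V^*\times Y^*$ by integration over $\Omega$, without the map $\Lambda$.

**Theorem 5.1.** *Assume (A) and let $x\in\mathbb W$. Then (5.1)–(5.2) has exactly one solution*

$$
(\varphi,\eta,\boldsymbol v,\vartheta)\in W^{4/3}(I;Y,Y^{3*})\times L^2(I;Y^*)\times W^{4/3}(I;\boldsymbol V)\times W^{4/3}(I;Y).
$$

*The triple $p=(\varphi,\boldsymbol v,\vartheta)$ is the unique element of $L^2(I;\mathbb U)$ such that*

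$$
\int_I\langle\partial_tw+\mathrm D\mathcal A(x)w,\,p\rangle\,\mathrm dt=\mathrm D(G\circ\Pi)(x)w\qquad\forall w\in\mathbb W_0.\tag{5.3}
$$

**Proof.** By Lemma 4.1, $\partial_t+\mathrm D\mathcal A(x)$ is an isomorphism of $\mathbb W_0$ onto $L^2(I;\mathbb U^*)$. Its adjoint is then an isomorphism as well, so (5.3) has exactly one solution $p\in L^2(I;\mathbb U)$. We show that (5.3) is equivalent to (5.1)–(5.2) in the stated class.

Step 1. *A backward equation.* For $w=(\psi,\boldsymbol w,k)$ we have $\mathrm D\Pi(x)w=(\psi,\xi,\boldsymbol w,\zeta)$, where

$$
\zeta=k+l_{\rm h}\psi,\qquad\xi=\alpha A\psi+f'(\phi)\psi+l_{\rm c}\zeta.\tag{5.4}
$$

Given any $p\in L^2(I;\mathbb U)$, define $\rho(t)\in\mathbb V^*$ for a.e. $t$ by

$$
\langle\rho,w\rangle=\langle g_1,\psi\rangle+\langle g_2,\xi\rangle+\langle\boldsymbol g_3,\boldsymbol w\rangle+\langle g_4,\zeta\rangle-\langle\mathrm D\mathcal A(x)w,p\rangle,\qquad w\in\mathbb V.
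$$

By (3.4),

$$
\|\rho\|_{\mathbb V^*}\le c(1+a(x))\big(\|g_1\|_{Y^*}+\|g_2\|_{Y^*}+\|\boldsymbol g_3\|_{\boldsymbol V^*}+\|g_4\|_{Y^*}+\|p\|_{\mathbb U}\big).
$$

The first factor lies in $L^4(I)$ and the second in $L^2(I)$, so $\rho\in L^{4/3}(I;\mathbb V^*)$.

The functions $w\in C^1(\bar I;\mathbb V)$ with $w(0)=0$ are dense in $\mathbb W_0$. To see this, extend an element of $\mathbb W_0$ by zero to $t<0$ and convolve it with a mollifier supported in $(0,\varepsilon)$. Hence (5.3) is equivalent to

$$
\int_I\langle\partial_tw,p\rangle\,\mathrm dt=\int_I\langle\rho,w\rangle\,\mathrm dt+\langle p_T,w(T)\rangle
$$

for all such $w$. Taking first $w$ with compact support in $I$, and then integrating by parts for general $w$, we see that this holds if and only if

$$
p\in W^{4/3}(I;\mathbb U,\mathbb V^*),\qquad-\partial_tp=\rho,\qquad p(T)=p_T.\tag{5.5}
$$

Step 2. *Components.* Differentiating (3.2) gives

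$$
\begin{aligned}
\langle\mathrm D\mathcal A(x)w,p\rangle={}&(\boldsymbol u\cdot\nabla\psi+\boldsymbol w\cdot\nabla\phi,\varphi)+m(\nabla\xi,\nabla\varphi)\\
&+((\boldsymbol u\cdot\nabla)\boldsymbol w+(\boldsymbol w\cdot\nabla)\boldsymbol u,\boldsymbol v)+\nu(\nabla\boldsymbol w,\nabla\boldsymbol v)\\
&-\mathcal K((\xi-l_{\rm c}\zeta)\nabla\phi+(\mu-l_{\rm c}\theta)\nabla\psi,\boldsymbol v)-(\alpha_2\psi+\alpha_3\zeta,\boldsymbol g\cdot\boldsymbol v)\\
&+(\boldsymbol u\cdot\nabla(\zeta-l_{\rm h}\psi)+\boldsymbol w\cdot\nabla h-\boldsymbol g\cdot\boldsymbol w,\vartheta)+\kappa(\nabla\zeta,\nabla\vartheta).
\end{aligned}
$$

Define $\eta$ by the second equation of (5.1). Then $\eta\in L^2(I;Y^*)$, because $\|\boldsymbol v\cdot\nabla\phi\|_{Y^*}\le c\|\boldsymbol v\|_{\boldsymbol V}\|\phi\|_Y$. The terms of $\langle\rho,w\rangle$ that contain $\xi$ add up to

$$
\langle\eta,\xi\rangle=\langle\alpha A^*\eta+f'(\phi)\eta,\psi\rangle+l_{\rm c}\langle\eta,\zeta\rangle.
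$$

Also,

$$
\langle\partial_tp,w\rangle=\langle\partial_t(\varphi-l_{\rm h}\vartheta),\psi\rangle+\langle\partial_t\boldsymbol v,\boldsymbol w\rangle+\langle\partial_t\vartheta,\zeta\rangle.
$$

As $w$ runs through $\mathbb V$, so does $(\psi,\boldsymbol w,\zeta)$. Collect the terms in $\psi$, $\boldsymbol w$ and $\zeta$, using the skew-symmetry of $\boldsymbol u\cdot\nabla$ and $\boldsymbol v\cdot\nabla$. The equation $-\partial_tp=\rho$ then becomes the first, third and fourth equations of (5.1), respectively. Thus (5.5) is (5.1)–(5.2). □

## 6. Analysis of the Optimal Control Problem

We regard a control as one scalar function on the disjoint union of two copies of $I\times\omega_{\rm f}$ and one copy of $I\times\omega_{\rm h}$. The bounds and the control costs become piecewise constant functions $\underline q<\overline q$ and $\gamma\ge\gamma_0:=\min\{\gamma_{\rm f},\gamma_{\rm h}\}>0$. We write $\operatorname{Proj}$ for the pointwise projection onto $[\underline q,\overline q]$. Problem (1.2) reads

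$$
\min_{q\in Q_{\rm ad}}j(q),\qquad j(q):=G(S(q))+\tfrac12(\gamma q,q)_Q.\tag{6.1}
$$

Local solutions are understood with respect to the norm of $Q$.

**Theorem 6.1.** *Under (A), problem (6.1) has a global solution.*

**Proof.** Since $S$ is weakly continuous and $G$ is convex and continuous, $j$ is weakly lower semicontinuous. Moreover $j(q)\ge\frac{\gamma_0}2\|q\|_Q^2$, and $Q_{\rm ad}$ is nonempty, closed and convex. A minimizing sequence therefore has a subsequence that converges weakly to a minimizer. □

**6.1. First order optimality condition.** We compute both derivatives of $j$ at once. Note that $P^*(\varphi,\boldsymbol v,\vartheta)=(\boldsymbol v|_{I\times\omega_{\rm f}},\vartheta|_{I\times\omega_{\rm h}})$.

**Lemma 6.2.** *Assume (A). Then $j\in C^\infty(Q)$. Let $q\in Q$, let $x=N^{-1}(Pq,x_0)$, and let $p$ be given by Theorem 5.1. Then*

$$
\mathrm Dj(q)s=(P^*p+\gamma q,\,s)_Q\qquad\forall s\in Q,\tag{6.2}
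$$

*and the quadratic form $s\mapsto\mathrm D^2j(q)s^2-\gamma_0\|s\|_Q^2$ is weakly lower semicontinuous on $Q$.*

**Proof.** Smoothness follows from Corollary 4.3. Let $w,\tilde w\in\mathbb W_0$ be the first and second derivatives of $\tau\mapsto N^{-1}(P(q+\tau s),x_0)$ at $\tau=0$. Differentiating the state equation gives

$$
\partial_tw+\mathrm D\mathcal A(x)w=Ps,\qquad\partial_t\tilde w+\mathrm D\mathcal A(x)\tilde w=-\mathrm D^2R(x)w^2.
$$

Insert $w$ and $\tilde w$ in (5.3). The chain rule then yields (6.2) and

$$
\begin{aligned}
\mathrm D^2j(q)s^2-\gamma_0\|s\|_Q^2={}&((\gamma-\gamma_0)s,s)_Q+\mathrm D^2G\,(\mathrm D\Pi(x)w)^2\\
&+\mathrm DG(\Pi(x))\,\mathrm D^2\Pi(x)w^2-\int_I\langle\mathrm D^2R(x)w^2,p\rangle\,\mathrm dt,
\end{aligned}\tag{6.3}
$$

where $\mathrm D^2G$ is the constant Hessian of $G$.

The map $s\mapsto w$ is bounded and linear from $Q$ to $\mathbb W$. The first two terms on the right of (6.3) are thus continuous nonnegative quadratic forms in $s$. They are convex, and hence weakly lower semicontinuous. The last two terms are weakly continuous in $s$ by (2.4), since $\Pi$ and $R$ are cubic and weakly continuous on $\mathbb W$. □

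For $q^\star\in Q_{\rm ad}$, let $p^\star=(\varphi^\star,\boldsymbol v^\star,\vartheta^\star)$ be the adjoint state and put

$$
d^\star:=P^*p^\star+\gamma q^\star=(\boldsymbol v^\star+\gamma_{\rm f}\boldsymbol y^\star,\ \vartheta^\star+\gamma_{\rm h}z^\star)\in Q.
$$

We call $q^\star$ *stationary* if

$$
(d^\star,q-q^\star)_Q\ge0\qquad\forall q\in Q_{\rm ad}.\tag{6.4}
$$

**Theorem 6.3.** *Under (A), every local solution $q^\star$ of (6.1) satisfies (6.4), where $(\boldsymbol v^\star,\vartheta^\star)\in W^{4/3}(I;\boldsymbol V)\times W^{4/3}(I;Y)$ is determined by (5.1)–(5.2). Every stationary control satisfies*

$$
q^\star=\operatorname{Proj}(q^\star-\gamma^{-1}d^\star)=\operatorname{Proj}(-\gamma^{-1}P^*p^\star).\tag{6.5}
$$

**Proof.** Since $Q_{\rm ad}$ is convex, a local solution satisfies $\mathrm Dj(q^\star)(q-q^\star)\ge0$ for all $q\in Q_{\rm ad}$. This is (6.4) by (6.2), and the regularity comes from Theorem 5.1.

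The control $q=\operatorname{Proj}(q^\star-\gamma^{-1}d^\star)$ is admissible and satisfies $d^\star(q-q^\star)\le-\gamma(q-q^\star)^2$ pointwise. Hence (6.4) forces $q=q^\star$. □

**6.2. Second order optimality conditions.** Let $q^\star$ be stationary. Define the tangent and critical cones by

$$
\begin{aligned}
\mathcal T(q^\star)&=\{s\in Q:\ s\ge0\text{ a.e. where }q^\star=\underline q,\ \ s\le0\text{ a.e. where }q^\star=\overline q\},\\
\mathcal C(q^\star)&=\{s\in\mathcal T(q^\star):\ s=0\text{ a.e. where }d^\star\ne0\}.
\end{aligned}
$$

The cone $\mathcal T(q^\star)$ is closed and convex, and it contains $Q_{\rm ad}-q^\star$. By (6.5), $q^\star=\underline q$ where $d^\star>0$, and $q^\star=\overline q$ where $d^\star<0$. Thus $d^\star s\ge0$ a.e. for $s\in\mathcal T(q^\star)$, and so

$$
(d^\star,s)_Q\ge0\ \text{ for }s\in\mathcal T(q^\star),\quad\text{with equality if and only if }s\in\mathcal C(q^\star).\tag{6.6}
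$$

**Theorem 6.4.** *Under (A), every local solution $q^\star$ of (6.1) satisfies $\mathrm D^2j(q^\star)s^2\ge0$ for all $s\in\mathcal C(q^\star)$.*

**Proof.** For $s\in\mathcal C(q^\star)$ and $\tau>0$, put $s_\tau=\tau^{-1}(\operatorname{Proj}(q^\star+\tau s)-q^\star)$. Then $q^\star+\tau s_\tau\in Q_{\rm ad}$ and $|s_\tau|\le|s|$ pointwise. In particular $d^\star s_\tau=0$ a.e.

By the sign conditions on $s$, at almost every point we have $s_\tau=s$ once $\tau$ is small enough. Dominated convergence gives $s_\tau\to s$ in $Q$. Hence, for small $\tau$,

$$
0\le j(q^\star+\tau s_\tau)-j(q^\star)=\frac{\tau^2}2\mathrm D^2j(q^\star)s_\tau^2+o(\tau^2).
$$

Divide by $\tau^2$ and let $\tau\to0$. □

The hypothesis of the last theorem holds in particular under the coercivity condition of [16, Theorem 6.6], namely $\mathrm D^2j(q^\star)s^2\ge\delta\|s\|_Q^2$ on $\mathcal C(q^\star)$ for some $\delta>0$.

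**Theorem 6.5.** *Assume (A). Let $q^\star\in Q_{\rm ad}$ be stationary, and suppose that*

$$
\mathrm D^2j(q^\star)s^2>0\qquad\forall s\in\mathcal C(q^\star)\setminus\{0\}.\tag{6.7}
$$

*Then there are $\varepsilon,\sigma>0$ such that*

$$
j(q^\star)+\frac\sigma2\|q-q^\star\|_Q^2\le j(q)\qquad\text{for all }q\in Q_{\rm ad}\text{ with }\|q-q^\star\|_Q<\varepsilon.\tag{6.8}
$$

*Moreover, $q^\star$ is the only stationary control, and hence the only local solution, in this neighborhood.*

**Proof.** Step 1. *A lower bound for the derivative.* We claim that there are $\varepsilon,\sigma>0$ such that

$$
\mathrm Dj(q)(q-q^\star)\ge\sigma\|q-q^\star\|_Q^2\qquad\text{for all }q\in Q_{\rm ad}\text{ with }\|q-q^\star\|_Q<\varepsilon.\tag{6.9}
$$

Otherwise there are controls $q_n=q^\star+\tau_ns_n\in Q_{\rm ad}$ with $\|s_n\|_Q=1$, $0<\tau_n\to0$ and $\mathrm Dj(q_n)s_n<\tau_n/n$. We have $s_n\in\mathcal T(q^\star)$, so after passing to a subsequence $s_n\rightharpoonup s\in\mathcal T(q^\star)$, with $\|s\|_Q\le1$. Expanding $\mathrm Dj$ at $q^\star$ gives

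$$
(d^\star,s_n)_Q+\tau_n\mathrm D^2j(q^\star)s_n^2\le o(\tau_n).
$$

Letting $n\to\infty$ yields $(d^\star,s)_Q\le0$, so $s\in\mathcal C(q^\star)$ by (6.6). Since $(d^\star,s_n)_Q\ge0$, division by $\tau_n$ also gives $\limsup_n\mathrm D^2j(q^\star)s_n^2\le0$. The lower semicontinuity in Lemma 6.2 now implies

$$
\mathrm D^2j(q^\star)s^2+\gamma_0\big(1-\|s\|_Q^2\big)\le0.
$$

The left side equals $\gamma_0$ if $s=0$, and it is positive by (6.7) if $s\ne0$. This contradiction proves (6.9).

Step 2. *Growth and isolation.* Let $q\in Q_{\rm ad}$ with $\|q-q^\star\|_Q<\varepsilon$. Applying (6.9) along the segment from $q^\star$ to $q$, we get

$$
j(q)-j(q^\star)=\int_0^1\mathrm Dj(q^\star+\tau(q-q^\star))(q-q^\star)\,\mathrm d\tau\ge\int_0^1\sigma\tau\|q-q^\star\|_Q^2\,\mathrm d\tau,
$$

which is (6.8). If $q$ is also stationary, then $\mathrm Dj(q)(q-q^\star)\le0$, and (6.9) forces $q=q^\star$. □
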